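# Tight Logarithmic Regret without Compensation for Unconstrained Submodular Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained submodular maximization over $d$ items with stochastic bandit feedback. The logarithmic $1/2$-approximate regret bound of Zhou, Gaillard, Rahier and Arbel lets good rounds compensate bad ones, and its coefficient is a hardness parameter that is at least cubic in $d$. We forbid compensation and show that the optimal worst-case coefficient of $\log T$ is $\Theta(\sigma^2/f(A^*))$. It depends neither on $d$ nor on any gap, and it is attained with an additive term polynomial in $d$. An example shows that a factor $d$ is unavoidable for approximation ratios above $4^{-1/3}$. For functions with small marginal gains, the threshold above which the logarithm is necessary is the ratio $(\sqrt5-1)/2$. Just below it, the optimal rate is $\log\log T$.

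## 1 Introduction

### 1.1 Context and problem formulation

When a combinatorial objective can only be maximized approximately, a learner is usually compared with a fixed fraction of the optimum. Rounds that beat this benchmark can then pay for rounds that miss it. Zhou et al. (2025) turn this compensation into an algorithm, DG-ETC, for unconstrained submodular maximization (USM). They state a regret bound $O(H_f\log(dT))$, where $H_f$ is their *DG-hardness*.

This paper asks which parts of that guarantee are needed: the compensation, the hardness, the dimension, the ratio $1/2$, and the logarithm.

**Problem formulation and assumptions.** Let $\mathcal D=[d]$ with $d\ge2$. An *instance* is a submodular function $f:\mathcal P(\mathcal D)\to[0,c]$, with maximizer $A^*$ and optimum $v=f(A^*)>0$. No monotonicity is assumed. In round $t\le T$, the player picks $A_t\subseteq\mathcal D$ and observes $f(A_t)+\eta_t$, where $\eta_t$ is conditionally $\sigma^2$-sub-Gaussian. The player knows $c$, $\sigma>0$ and $T\ge3$, but not $v$. Our lower bounds use independent $\mathcal N(0,\sigma^2)$ noise.

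**Regret without compensation.** The criterion of Zhou et al. is $R_T=\sum_t(v/2-f(A_t))$. It admits no logarithmic lower bound on a fixed instance, since UCB over all sets has $\mathbb E[R_T]=-vT/2+O(\log T)$. We therefore consider, for $\rho\in(0,1]$, the *clipped regret*
$$
R_T^+(\rho)=\sum_{t=1}^T\big(\rho v-f(A_t)\big)_+ .
$$
A set is *bad* if its value is below $\rho v$, and *good* otherwise. The default is $\rho=1/2$. Since $R_t\le R_T^+(1/2)$ for all $t\le T$, our upper bounds also hold for the original criterion. Our lower bounds concern the clipped one only.

### 1.2 Contributions

We prove the following worst-case growth rates, for fixed instances and $T\to\infty$. Here $\varphi=(1+\sqrt5)/2$.

| Instances | Ratio | Clipped regret |
|---|---|---|
| All | $\rho=1/2$ | $\Theta(\sigma^2\log T/v)$, with absolute constants |
| All | $\rho>4^{-1/3}\approx0.630$ | $\Omega(d\,\sigma^2\log T/v)$ |
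| Small marginal gains | $\rho>1/\varphi\approx0.618$ | $\Theta(\log T)$ |
| Small marginal gains | $0.58\le\rho<1/\varphi$ | $\Theta(\log\log T)$ |

The first line rests on two structural facts. A nonnegative submodular function can be maximized *exactly* while querying only polynomially many bad sets (Proposition 1 and Remark 2). The result can then be certified to be good using only a *constant* number of bad sets (Proposition 2).

### 1.3 Related works

**USM and its bandit versions.** Double-Greedy achieves the ratio $1/2$ (Buchbinder et al., 2012), and any larger constant requires exponentially many queries (Feige et al., 2011). Niazadeh et al. (2021) and Fourati et al. (2023) obtain regret $\tilde O(dT^{2/3})$. A recent preprint lowers the factor $d$ to $d^{2/3}$ (arXiv:2612.26992). These bounds, like those of Zhou et al., allow compensation. We know of no earlier analysis of clipped regret for USM.

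**Lenient regret and structured bandits.** Clipped regret is a multiplicative version of the hinge lenient regret of Merlis and Mannor (2021). Their coefficient is a sum over bad arms, which can be exponentially numerous here. Satisficing regret uses a known target instead, and can be bounded (Feng et al., 2024). Our lower bounds use the change-of-measure method (Graves and Lai, 1997; Kaufmann et al., 2016). Jun and Zhang (2020) prove a $\log\log T$ lower bound in a different structured problem.

**Borrowed tools.** We use partial enumeration (Sviridenko, 2004), Lipschitz-based safe exploration (Sui et al., 2015), and greedy paths as in submodular reconfiguration (Ohsaka and Matsuoka, 2022). Our *guards* combine the greedy removal of influential items (Feldman and Vondrák, 2016) with disjoint backup sets, as in robust maximization (Orlin et al., 2018).

## 2 Preliminary

### 2.1 Submodularity

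For a set-function $h$, write $h(i\mid S)=h(S\cup\{i\})-h(S)$ and $h^\circ(S)=h(\mathcal D\setminus S)$. Submodularity means that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'$. It passes from $f$ to $f^\circ$. It also implies that $f$ is nondecreasing on subsets of $A^*$ and nonincreasing on supersets of $A^*$.

A *move* adds or removes one item, and a *path* is a sequence of moves.

**Lemma 1.** *Two nested sets $S\subseteq S'$ are joined by a path of sets lying between them on which $f\ge\min\{f(S),f(S')\}$.*

*Proof.* Add the items of $S'\setminus S$ greedily, largest marginal gain first. The gains are nonincreasing, so the sequence of values is concave. ∎

### 2.2 Double-Greedy for USM

A *box* is a family $[X_0,Y_0]=\{S:X_0\subseteq S\subseteq Y_0\}$. Double-Greedy (DG) processes the items of $Y_0\setminus X_0$ in turn. For the $t$-th item $i$, let
$$
\alpha=f(i\mid X_{t-1}),\qquad \beta=f(Y_{t-1}\setminus\{i\})-f(Y_{t-1}).
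$$
DG adds $i$ to $X_{t-1}$ with probability $p=\alpha_+/(\alpha_++\beta_+)$, where $0/0=1/2$. Otherwise it removes $i$ from $Y_{t-1}$.

The following lemma is the argument of Buchbinder et al., with errors allowed. Let $O_t=(A^*\cup X_t)\cap Y_t$ and $M_t=f(O_t)+\frac12(f(X_t)+f(Y_t))$.

**Lemma 2.** *If $p$ is computed from $\alpha'\in[\alpha,\alpha+4\xi]$ and $\beta'\in[\beta,\beta+4\xi]$, then $M_t-M_{t-1}$ has conditional expectation at least $-2\xi$.*

*Proof.* Removing $i\in A^*$ lowers $f(O_{t-1})$ by at most $\alpha$, and adding $i\notin A^*$ lowers it by at most $\beta$. The expected decrease of $M$ is thus at most
$$
\ell(\alpha,\beta,p)=\max\{(1-p)\alpha,\,p\beta\}-\tfrac12\big(p\alpha+(1-p)\beta\big)\le\ell(\alpha',\beta',p)+2\xi .
$$
If $\alpha',\beta'>0$, then $\ell(\alpha',\beta',p)=-(\alpha'-\beta')^2/(2\alpha'+2\beta')\le0$. In the other cases it equals $-\max\{\alpha',\beta'\}/2\le0$, because $\alpha'+\beta'\ge\alpha+\beta\ge0$. ∎

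**Example (DG-ETC needs compensation).** Let $d=2$, $f(\{1\})=1$, $f(\{2\})=0.4$ and $f(\emptyset)=f(\mathcal D)=0$. Here $H_f$ is finite. Even with exact observations, DG-ETC includes item 1 with probability only $5/7$ in each exploitation round. Its clipped regret is therefore linear in $T$.

## 3 Full-bandit feedback algorithm: Search-Check-Commit (SCC)

### 3.1 Algorithms presentation

To *estimate* a set with accuracy $\xi$ and risk $\delta$ is to play it $\lceil2\sigma^2\xi^{-2}\log(2/\delta)\rceil$ times and average the rewards. Given the past, the estimate is *accurate*, meaning within $\xi$ of the truth, with probability at least $1-\delta$. Each call to a subroutine uses fresh samples and estimates a set at most once, when first needed. Everything stops at round $T$.

**Algorithm 1 (SCC).** For $s=c,c/2,c/4,\dots$, call Search$(s)$. Unless it gives up, call Check on its output. If Check accepts, play the returned set $\hat A$ in all remaining rounds.

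**Algorithm 2 (Search$(s)$).** The estimates $\hat f$ have accuracy $\xi=s/(10^4d^2)$ and risk $e^{-3d}$.

1. *Scale.* Estimate all sets of at most 41 items, and their complements. Give up if all these estimates are below $s$.

2. *Boxes.* For each pair $(U,W)$ of 40-item sets, let
$$
\gamma=\tfrac1{40}\max\{\hat f(U),\hat f^\circ(W)\}+5\xi,
$$
$$
X=U\cup\{i:\hat f^\circ(i\mid W)>\gamma-2\xi\},\qquad \mathcal D\setminus Y=W\cup\{i:\hat f(i\mid U)>\gamma-2\xi\}.
$$
If $X\subseteq Y$, record the box $Q=[X,Y]$ with $\gamma_Q=\gamma$, and estimate $X$ and $Y$. Then run DG $16d^2$ times in $Q$, using the estimates of $\alpha$ and $\beta$ increased by $2\xi$.

3. *Expansion.* The *floor* of an unestimated set $S'$ is the largest value of $\hat f(S)-\gamma_Q-\xi$, over recorded boxes $Q\ni S'$ and estimated sets $S\in Q$ one move away from $S'$. It is $-\infty$ if there is no such pair. Let $u$ be the current largest estimate. While some floor is at least $(u+\xi)/2$, estimate a set of highest floor and update $u$. Then freeze $u$ and a set $\hat A$ with $\hat f(\hat A)=u$.

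4. *Guards.* For each part $P\in\{\hat A,\mathcal D\setminus\hat A\}$ and each $l\in[40]$, build two guards $U_l^P,W_l^P\subseteq P$. To build $U_l^P$, start from $\emptyset$. While some item $i\in P$ belongs to no guard and has $\hat f(i\mid U_l^P)>u/25$, add it. Build $W_l^P$ in the same way with $\hat f^\circ$. Return $\hat A$, $u$ and the guards.

Let $J$ be the union of the guards, and let $I=\mathcal D\setminus J$. A move involving an item $i\in P\cap I$ is *guarded* in two cases:

- it removes $i$ from a set that contains some $U_l^P$;
- it adds $i$ to a set that is disjoint from some $W_l^P$.

A *seed* is a set whose intersection with $I$ is $\emptyset$, $I\cap\hat A$, $I\setminus\hat A$ or $I$. There are at most $2^{|J|+2}$ seeds, and $\hat A$ is one of them.

**Algorithm 3 (Check).** The estimates have accuracy $u/100$ and risk $1/(16T^2)$.

1. Estimate every seed.
2. Whenever a set has an estimate of at least $0.56u$, estimate every set obtained from it by a guarded move.
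3. Accept if the estimate of $\hat A$ is at least $0.98u$ and all estimates are at most $1.02u$.

### 3.2 Verifying on good sets: the key idea

Only Check pays a factor $\log T$, and its conclusion is valid even if Search went wrong. The role of Search is to make Check cheap. With correct guards, a guarded move loses little value, so every set that Check reaches from the seeds is good. Check may play exponentially many sets, but only the seeds cause regret. If the horizon ends during this exploration, nothing more is lost.

## 4 Theoretical guarantees

### 4.1 Regret upper bound for SCC

**Theorem 1.** *There is an absolute constant $C$ such that, on every instance, SCC satisfies*
$$
\mathbb E\big[R_T^+(1/2)\big]\le C\,\frac{\sigma^2}{v}\log T+C\,d^{90}\,\frac{\sigma^2+c^2}{v}.
$$

**Remark 1.** The DG-hardness is $H_f=\sum_i\Delta_i^{-2}$, where $\Delta_i$ is the minimum of $(\alpha_+-\beta_+)^2/(\alpha_++\beta_+)$ over the states of DG at item $i$. It can be infinite. Always taking the better move raises $f(X_t)+f(Y_t)$ by $\max\{\alpha,\beta\}\ge\Delta_i$. Hence $\sum_i\Delta_i\le2v$, and convexity gives $H_f\ge d^3/(4v^2)$ on every instance.

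Theorem 1 removes this dependence from the coefficient of $\log T$. Its constants are very large, since our bound on the number of seeds is $2^{4002}$. The theorem identifies a rate, and SCC is not a practical replacement for DG-ETC.

### 4.2 Regret lower bounds

A policy is *consistent* for $\rho$ if $\mathbb E[R_T^+(\rho)]=o(T^a)$ for every $a>0$ on every instance.

**Theorem 2.** *Let $0<v\le c/3$.*

*(a) For every $d\ge2$, there is an instance with optimum $v$ on which every policy consistent for $1/2$ satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E[R_T^+(1/2)]}{\log T}\ge\frac{\sigma^2}{12v}.
$$

*(b) For every $\rho\in(4^{-1/3},1]$, there is $\kappa_\rho>0$ with the following property. For all large $d$, there is an instance with optimum $v$ on which every policy consistent for $\rho$ satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb E[R_T^+(\rho)]}{\log T}\ge\kappa_\rho\,\frac{d\sigma^2}{v}.
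$$

The polynomial additive term of Theorem 1 is already impossible for any fixed $\rho>1/2$. A uniformly chosen action from polynomially many rounds would then contradict the query lower bound of Feige et al. Part (b) applies even when an arbitrary additive term is allowed.

### 4.3 Small marginal gains and the golden ratio

Both instances of Theorem 2 contain one dominant item. Without such items, the rates change.

**Definition 1.** An instance is *$\lambda$-diffuse* if $|f(i\mid S)|\le\lambda v$ for all $i$ and $S$.

**Theorem 3.**

*(a) If $\rho<1/\varphi$, there are $\lambda>0$, depending only on $\rho$, and a policy with $\mathbb E[R_T^+(\rho)]=O(\log\log T)$ on every $\lambda$-diffuse instance.*

*(b) If $\rho>1/\varphi$, then for every $\lambda>0$ and all large $d$, no policy has $\mathbb E[R_T^+(\rho)]=o(\log T)$ on every $\lambda$-diffuse instance.*

*(c) If $\rho\ge0.58$, then for every $\lambda>0$ and all large $d$, there are three $\lambda$-diffuse instances on which the largest expected clipped regret of any policy is $\Omega(\log\log T)$.*

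The implicit constants here may depend on everything except $T$. UCB over all sets matches (b).

## 5 Analysis of SCC

**Outline of the proof.** We state one guarantee for each subroutine and then sum the costs over the scales $s$. The two propositions are proved in Appendix A. Theorems 2 and 3 are proved in Appendices B and C.

### 5.1 Reaching the optimum through good sets

**Proposition 1.** *Given the past, with probability at least $1-2e^{-2d}$, a call to Search$(s)$ is* clean*, meaning that:*

*(a) it estimates $O(d^{83})$ bad sets;*

*(b) it does not give up if $s\le v/(2d)$;*

*(c) if it does not give up, then $|u-v|\le\xi$, $f(\hat A)\ge u-\xi$, $|J|\le4000$, and no guarded move lowers $f$ by more than $0.041u$.*

**Remark 2.** With an exact oracle, take $\xi=0$ and never give up. The same proof shows that Search finds an exact maximizer, with high probability, while making polynomially many queries to sets of value below $v/2$.

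### 5.2 A certificate with few bad sets

**Proposition 2.** *Let $u>0$ and $\hat A$ be arbitrary, and let $U_l^P,W_l^P\subseteq P$ be arbitrary pairwise disjoint guards. If Check accepts and its estimates are accurate, then $f(\hat A)\ge v/2$.*

### 5.3 Proof of Theorem 1

Let $\mathcal E$ be the event that all estimates completed by Check are accurate. At most $T$ are started, so $\mathbb P(\mathcal E^c)\le1/(16T)$. The event $\mathcal E^c$ therefore contributes at most $v$ to the expected regret. On $\mathcal E$, commitment costs nothing, by Proposition 2.

Whenever Check is called, $u\ge s\ge10^4\xi$. After a clean Search, an accurate Check therefore accepts. Moreover, each non-seed set that it plays has value at least $0.55u-0.041u\ge v/2$.

Let $\pi_s$ be the probability that scale $s$ is reached. For $s\le v/(2d)$, we obtain $\pi_{s/2}\le(2e^{-2d}+1/16)\pi_s\le\pi_s/8$. Hence
$$
\sum_s\frac{\pi_s}{s^2}=O\Big(\frac{d^2}{v^2}\Big),\qquad v\sum_s\pi_s=O\Big(v\log\frac{2dc}{v}\Big)=O(dc).
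$$
Each round costs at most $v$. Three contributions remain.

- **Search.** A call estimates $O(d^{83})+2e^{-2d}2^d=O(d^{83})$ bad sets in expectation, each for $O(1+d^5\sigma^2/s^2)$ rounds. The total cost is $O(d^{84}c+d^{90}\sigma^2/v)$.
- **Check after a clean Search.** On $\mathcal E$ this happens at most once, and only the seeds cause regret. The cost is $O(v+\sigma^2\log T/v)$.
- **Check after any other Search.** It estimates at most $2^d$ sets. Since $d^22^de^{-2d}$ is bounded, the expected cost is at most
$$
\sum_s\pi_s\cdot2e^{-2d}2^d\,v\cdot O\Big(1+\frac{\sigma^2\log T}{s^2}\Big)=O\Big(dc+\frac{\sigma^2\log T}{v}\Big).
$$

Summing these terms and using $c\le c^2/v$ proves the theorem. ∎

## 6 Concluding remarks

At ratio $1/2$, logarithmic regret needs neither compensation nor gaps, and the dimension can be confined to an additive polynomial. Once compensation is removed, the logarithm is necessary.

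Three questions remain open. The largest ratio with a dimension-free coefficient lies between $1/2$ and $4^{-1/3}$, and we have not determined it. For diffuse instances and $\rho<0.58$, we have no matching lower bound. It would also be useful to have a certificate with a small number of seeds.

## References

- *Approximation regret for combinatorial bandits via feasible linearizations.* arXiv:2612.26992, 2026.
- N. Buchbinder, M. Feldman, J. Naor, R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. FOCS, 2012.
- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- V. Feldman, J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. SIAM J. Comput., 2016.
- Q. Feng, T. Ma, R. Zhu. Satisficing regret minimization in bandits. arXiv:2406.06802, 2024.
- F. Fourati, V. Aggarwal, C. Quinn, M.-S. Alouini. Randomized greedy learning for non-monotone stochastic submodular maximization under full-bandit feedback. AISTATS, 2023.
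- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. NeurIPS, 2020.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- N. Merlis, S. Mannor. Lenient regret for multi-armed bandits. AAAI, 2021.
- R. Niazadeh, N. Golrezaei, J. Wang, F. Susan, A. Badanidiyuru. Online learning via offline greedy algorithms. EC, 2021.
- N. Ohsaka, T. Matsuoka. Reconfiguration problems on submodular functions. WSDM, 2022.
- J. Orlin, A. Schulz, R. Udwani. Robust monotone submodular function maximization. Math. Program., 2018.
- Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. Oper. Res. Lett., 2004.
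- J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.
- J. Zhou, P. Gaillard, T. Rahier, J. Arbel. Logarithmic regret for unconstrained submodular maximization stochastic bandit. ALT, 2025. arXiv:2410.08578.

## Appendix A. Proofs for the analysis of SCC

### A.1 Proof of Proposition 1

Replace each inaccurate estimate by the true value. This changes the run with probability at most $2^de^{-3d}\le e^{-2d}$. We analyze the modified run, in which all estimates are accurate and the coin flips of DG are still fresh.

Steps 1 and 2 estimate $O(d^{83})$ sets. By subadditivity, some set of at most one item has value at least $v/d$, which proves (b). From now on, suppose that Search does not give up, so that $v\ge s/2$.

**Floors are lower bounds.** Consider two sets $S$ and $S\cup\{i\}$, with $i\notin S$, in a recorded box $Q$. Submodularity and the definition of $Q$ give
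$$
-\gamma_Q\le-f^\circ(i\mid W)\le f(i\mid S)\le f(i\mid U)\le\gamma_Q .
$$
Thus the value of a set is at least its floor.

**A box containing the optimum.** In this paragraph and the next, assume that Step 1 does not estimate $A^*$. Then $A^*$ and its complement both have more than 41 items.

Let $U$ consist of the first 40 items of $A^*$ in greedy order for $f$. Let $W$ consist of the first 40 items of $\mathcal D\setminus A^*$ in greedy order for $f^\circ$. For $i\in A^*$, we have $f(i\mid U)\le f(U)/40$, and so $\hat f(i\mid U)\le\gamma-2\xi$. Hence $A^*\subseteq Y$. Symmetrically, $X\subseteq A^*$. The box $Q=[X,Y]$ is therefore recorded and contains $A^*$.

Put $a=\max\{f(U),f^\circ(W)\}\le v$. The first item of $U$ has value at least $v/d$. Monotonicity below and above $A^*$ then gives $a\ge v/d$ and $f(X)+f(Y)\ge a$. In particular,
$$
d\xi\le a/5000,\qquad\gamma_Q\le a/32 .
$$

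**DG finds a path to the optimum.** Let $L=v/2+a/8$, and consider one run of DG in $Q$. Let $\tau$ be the first time at which
$$
f(O_\tau)<L\quad\text{or}\quad\max\{f(X_\tau),f(Y_\tau)\}\ge L .
$$
This time exists because the three sets coincide at the end. Call the run *successful* if the second condition holds at time $\tau$.

Lemma 2 and optional stopping give
$$
\mathbb E[M_\tau]\ge v+a/2-2d\xi\ge v+3a/8 .
$$
An unsuccessful run has $M_\tau<2L=v+a/4$, and every run has $M_\tau\le2v$. So, given the past, a run succeeds with probability at least $a/(8v)\ge1/(8d)$. All $16d^2$ runs fail with probability at most $e^{-2d}$.

Suppose that some run succeeds. Then $f(O_t)\ge L$ for $t<\tau$, and $f(O_\tau)\ge L-\gamma_Q$. One of the estimated sets $X_\tau,Y_\tau$ has value at least $L$, and it is nested with $O_\tau$. Join it to $O_\tau$ by Lemma 1, and continue through $O_{\tau-1},\dots,O_0=A^*$. This is a path in $Q$, from an estimated set to $A^*$, on which $f\ge L-\gamma_Q$.

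**Step 3 plays only good sets.** As long as $A^*$ is unestimated, this path contains a move from an estimated set to an unestimated one. The latter has floor at least
$$
L-2\gamma_Q-2\xi\ \ge\ v/2+\xi\ \ge\ (u+\xi)/2 .
$$
So Step 3 continues, and the set it selects is good. Once $A^*$ has been estimated, in any step, we have $u\ge v-\xi$. Every set selected afterwards has floor at least $(u+\xi)/2\ge v/2$. At termination, $|u-v|\le\xi$ and $f(\hat A)\ge u-\xi$.

**Guards.** All estimates lie in $[-\xi,u+2\xi]$, and each item added to a guard raises the estimate by more than $u/25$. So each of the 160 guards has at most 25 items. Hence $|J|\le4000$, and Step 4 estimates $O(d)$ sets.

For $i\in P\cap I$, both $f(i\mid U_l^P)$ and $f^\circ(i\mid W_l^P)$ are at most $u/25+2\xi\le0.041u$. By submodularity, these quantities bound the loss of the corresponding guarded moves. ∎

### A.2 Proof of Proposition 2

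Normalize $u=1$, and let $\mathcal K$ be the family of sets estimated by Check. It contains the seeds, and it is closed under guarded moves from its members of value at least $0.57$. Acceptance gives $f\le1.03$ on $\mathcal K$ and $f(\hat A)\ge0.97$. It suffices to rule out $v>1.94$, so suppose that this inequality holds.

**A guarded set of high value.** Let $U_l$ be the union of the two guards $U_l^P$, and define $W_l$ likewise. Since the $U_l$ are disjoint, every set $S$ satisfies
$$
\sum_{l=1}^{40}\big(f(S\cup U_l)-f(S)\big)\ge f\Big(S\cup\bigcup_lU_l\Big)-f(S)\ge-f(S).
$$
Apply this to $A^*$, and then apply the same argument to $f^\circ$. We obtain indices $l,m$ such that $B=(A^*\cup U_l)\setminus W_m$ satisfies
$$
f(B)\ge(39/40)^2v>1.84 .
$$

**Seven routes.** Write a set $S$ as the pair $(S\cap J,S\cap I)$. Let $\hat A=(z_0,a)$ and $B=(z,x)$. Put $b=I\setminus a$, $z^-=z\cap z_0$ and $z^+=z\cup z_0$. Consider the routes

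1. $(z,\emptyset)\to(z,x)$;
2. $(z,I)\to(z,x)$;
3. $(z,b)\to(z,b\cap x)\to(z,x)$;
4. $(z_0,a)\to(z_0,a\cap x)$;
5. $(z_0,a)\to(z_0,a\cup x)$;
6. $(z^-,a)\to(z^-,a\cap x)\to(z^-,x)$;
7. $(z^+,a)\to(z^+,a\cup x)\to(z^+,x)$.

Each route starts at a seed, and its consecutive sets are nested. Refine it into a path by Lemma 1.

All moves on these paths are guarded. For routes 1–3, this holds because $z$ contains $U_l$ and avoids $W_m$. Routes 4–7 only remove items of $a$ and add items of $b$. Each of $z_0,z^-,z^+$ contains $U_l^{\hat A}$ and avoids $W_m^{\mathcal D\setminus\hat A}$, as these moves require. Induction along the paths therefore gives the following rule.

> If all listed sets of a route have value at least $0.57$, then its last set lies in $\mathcal K$ and has value at most $1.03$.

**The contradiction.** Routes 1 and 2 force $f(z,\emptyset)<0.57$ and $f(z,I)<0.57$. By submodularity and nonnegativity,
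$$
f(z^-,x)\ge f(z,x)-f(z,\emptyset)>1.27,\qquad f(z^+,x)\ge f(z,x)-f(z,I)>1.27 .
$$
Routes 4 and 5 give $f(z_0,a\cap x)\le1.03$ and $f(z_0,a\cup x)\le1.03$. Since $f(z_0,a)\ge0.97$, submodularity yields
$$
f(z^-,a)\ge f(z^-,a\cap x)-0.06,\qquad f(z^+,a)\ge f(z^+,a\cup x)-0.06 .
$$
Routes 6 and 7 then force $f(z^-,a\cap x)<0.63$ and $f(z^+,a\cup x)<0.63$. Two more uses of submodularity and nonnegativity give
$$
f(z,b\cap x)\ge f(z,x)-f(z^-,a\cap x)>1.21,
$$
$$
f(z,b)\ge f(z,b\cap x)-f(z^+,a\cup x)>0.58 .
$$
Route 3 now gives $f(B)\le1.03$, a contradiction. ∎

## Appendix B. Proofs for the lower bounds

Let $N_S$ be the number of plays of $S$ up to a stopping time bounded by $T$, and let $E$ be an event determined by that time. For any two instances $f,g$, Lemma 1 of Kaufmann et al. (2016) implies
$$
\sum_S\mathbb E_f[N_S]\frac{(f(S)-g(S))^2}{2\sigma^2}\ \ge\ \mathbb P_f(E)\log\frac1{\mathbb P_g(E)}-\log2 .\tag{1}
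$$
The stopping time is $T$ unless stated otherwise.

**Lemma 3.** *Suppose that $\max f<\rho\max g$, and that $f=g$ on the sets that are good for $f$. If a policy has expected clipped regret $o(T^a)$ on both instances for every $a>0$, then*
$$
\sum_S\mathbb E_f[N_S](f(S)-g(S))^2\ge(2-o(1))\,\sigma^2\log T .
$$

*Proof.* Let $E$ be the event that at least half of the plays are good for $f$. Such plays are bad for $g$. Markov's inequality gives $\mathbb P_f(E)\to1$ and $\mathbb P_g(E)=o(T^{a-1})$ for every $a>0$. Apply (1). ∎

### B.1 Proof of Theorem 2

**Part (a).** Take the modular functions
$$
f(S)=\frac{2v}3\mathbf 1\{1\in S\}+\frac v3\cdot\frac{|S\setminus\{1\}|}{d-1},\qquad g(S)=f(S)+2v\,\mathbf 1\{1\notin S\}.
$$
Their maxima are $v$ and $7v/3$, and the good sets of $f$ are those containing item 1. By Lemma 3, the other sets are played at least $(1-o(1))\sigma^2\log T/(2v^2)$ times in expectation. Each such play costs at least $v/6$.

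**Part (b).** Since $4\rho^3>1$, we can choose $\mu>1/\rho$ and $\kappa\in(0,1)$ such that
$$
\Delta=\rho-\frac{\mu^2}{4(1-\kappa)}>0 .
$$
Note that $1<\mu<2$. Let $n=d-1$ and $m=\lfloor\kappa n\rfloor$. For $B\subseteq[n]$ of size $m$, write
$$
r=\frac{|S\cap[n]|}{n},\qquad x=\frac{|S\cap B|}{m},\qquad y=\frac{|(S\cap[n])\setminus B|}{n}.
$$
If $d\in S$, let $f(S)=g_B(S)=v(1-r)$. If $d\notin S$, let
$$
f(S)=vr\big(\mu-(1-m/n)r\big),\qquad g_B(S)=vx(\mu-y).
$$

These functions take values in $[0,2v]$, and they are submodular once the status of item $d$ is fixed. The marginal gain of any other item equals $-v/n$ when $d\in S$, and is at least $-v/n$ otherwise. So they are submodular.

We have $\max f=v$ and $g_B(B)=\mu v>v/\rho$. Under $f$, every set without item $d$ costs at least $\Delta v$. Thus Lemma 3 applies to every $g_B$.

Fix $S$ with $d\notin S$. Then $g_B(S)-f(S)=v(\psi(x)-\psi(r))$, where $\psi(t)=t(\mu-r+tm/n)$ is 4-Lipschitz on $[0,1]$. For uniformly random $B$, the variable $x$ has mean $r$ and variance at most $1/(4m)$. The average of $(g_B(S)-f(S))^2$ is therefore at most $4v^2/m$.

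Average Lemma 3 over $B$. Sets without item $d$ are played at least $(1-o(1))m\sigma^2\log T/(2v^2)$ times in expectation, and each such play costs at least $\Delta v$. ∎

### B.2 Proof of Theorem 3(b) and (c)

Split $\mathcal D$ into two nearly equal parts $\mathcal D_1,\mathcal D_2$, and set
$$
p=\frac{|S\cap\mathcal D_1|}{|\mathcal D_1|},\qquad q=1-\frac{|S\cap\mathcal D_2|}{|\mathcal D_2|}.
$$
Call $g:[0,1]^2\to[0,2]$ *admissible* if it is Lipschitz, supermodular and concave in each variable, with $g(1,1)=1$. Then $S\mapsto\frac c2g(p,q)$ is submodular, and it is $\lambda$-diffuse for large $d$. We omit the factor $c/2$, which only affects constants.

**Flattening.** Suppose that an admissible $g$ equals $w+\kappa(b-p)(b-q)$ on $[0,b]^2$, where $w,\kappa\ge0$ and $b<1$. Its *flattening* is
$$
g-\kappa(b-p)_+(b-q)_+ .
$$
This function equals $w$ on the square and $g$ elsewhere, and it is admissible. Concavity holds because the subtracted term is convex in each variable. For supermodularity, split any rectangle along $p=b$ and $q=b$. Its mixed increment is zero on the piece inside the square and unchanged on the other pieces.

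**Part (b).** With $b=1/\varphi$, let
$$
g(p,q)=pq+\varphi(1-p)(1-q)=b+(1+\varphi)(b-p)(b-q),
$$
and let $f$ be its flattening. Then $\max f=1$ and $\max g=\varphi>1/\rho$. The two functions differ only where $f=b<\rho$. By Lemma 3, a policy with regret $o(\log T)$ on both would play such sets $\Omega(\log T)$ times under $f$, a contradiction.

**Part (c).** Let $g_0$ and $g_1$ be the piecewise bilinear interpolations, on the grid $\{0,\frac23,1\}^2$, of the tables
$$
g_0:\ \frac1{36}\begin{pmatrix}63&21&0\\21&23&24\\0&24&36\end{pmatrix},\qquad
g_1:\ \frac1{36}\begin{pmatrix}42&14&0\\14&23&24\\0&24&36\end{pmatrix}.
$$
Every row and column $(x_1,x_2,x_3)$ satisfies $x_2\ge\frac13x_1+\frac23x_3$, and every cell has a nonnegative mixed increment. So both functions are admissible. Their maxima are $7/4$ and $7/6$.

On $[0,\frac23]^2$, we have
$$
g_1(p,q)=\frac{385}{666}+\frac{37}{16}(b-p)(b-q),\qquad b=\frac{56}{111}.
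$$
Let $g_2$ be the flattening of $g_1$. Partition the unit square into $\mathcal R_0=[\frac23,1]^2$, $\mathcal R_2=[0,b)^2$ and the remainder $\mathcal R_1$. The tables and the last display give:

- on $\mathcal R_0$, $\ g_0=g_1=g_2\le1<0.58\cdot\frac74$;
- on $\mathcal R_1$, $\ g_1=g_2\le\frac23<0.58\cdot\frac76$;
- on $\mathcal R_2$, $\ g_2=\frac{385}{666}<0.58$.

In particular $\max g_2=1$, and under $g_j$ every play in $\mathcal R_j$ costs at least a positive constant. Let $N_j$ count the plays in $\mathcal R_j$, and let $r=1+\max_j\mathbb E_{g_j}[N_j]$. We must show that $r=\Omega(\log\log T)$, so we may assume $r\le\log\log T$.

Let $K$ bound the divergence of one observation between any two of these instances, and put $n=\lfloor\sqrt{\log T}\rfloor$. The event $E=\{N_1+N_2<n\}$ is determined by the earlier of round $T$ and the $n$-th play outside $\mathcal R_0$. Markov's inequality gives $\mathbb P_{g_0}(E)\le r/(T-n)$. Applying (1) at this stopping time,
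$$
\mathbb P_{g_2}(E)\le\frac{Kn+\log2}{\log((T-n)/r)}\to0 .
$$
Also $\mathbb P_{g_2}(N_2\ge n/2)\le2r/n\to0$. Hence the event $\{N_1\ge n/2\}$ has probability tending to one under $g_2$. Under $g_1$, its probability is at most $2r/n$. Since $g_1$ and $g_2$ differ only on $\mathcal R_2$, a second use of (1) gives
$$
Kr\ge(1-o(1))\log\frac n{2r}-\log2\ge\Big(\frac12-o(1)\Big)\log\log T .\qquad∎
$$

## Appendix C. Proof of Theorem 3(a)

Clipped regret is nondecreasing in $\rho$, so assume $1/2\le\rho<1/\varphi$. Set
$$
\varepsilon=\frac1{11}\Big(\frac1{1+\rho}-\rho\Big)\in\Big(0,\frac1{66}\Big],\qquad\lambda=\frac{\varepsilon^3}4 .
$$
The next lemma gives a certificate that uses no bad set.

**Lemma 4.** *Let $h$ be a $\lambda$-diffuse instance with maximum $u=h(\hat A)$. Let $f$ be any instance such that $|f-h|\le3\varepsilon u$ on $\{h\ge(\rho+2\varepsilon)u\}$. Then $f(\hat A)\ge\rho\max f$.*

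*Proof.* Normalize $u=1$, and suppose that the conclusion fails. Then $\max f>V$, where $V=(1-3\varepsilon)/\rho\in(1+3\varepsilon,2]$. Replace $f$ by a convex combination of $f$ and $h$ whose maximum is exactly $V$, attained at a set $B$. The closeness assumption is preserved.

Let $S_t$ copy the status of each item from $B$ with probability $t$ and from $\hat A$ otherwise, independently. We use the sampling lemma of Feige et al. (2011): if $Y(p)$ keeps each item of $Y$ independently with probability $p$, then
$$
\mathbb E f(X\cup Y(p))\ge(1-p)f(X)+pf(X\cup Y).
$$
Applying it to $\hat A\setminus B$ and to $B\setminus\hat A$ gives
$$
\mathbb Ef(S_t)\ge(1-t)^2f(\hat A)+t^2V\ge\frac{1-3\varepsilon}{1+\rho}\ge\rho+8\varepsilon .
$$

Submodularity and nonnegativity give the self-bounding inequality $\sum_i(h(S)-h(S\triangle\{i\}))_+\le2h(S)$ (Vondrák, 2010). Each term is at most $\lambda$. The Efron–Stein inequality therefore yields $\operatorname{Var}h(S_t)\le2\lambda$.

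Let $m(t)=\mathbb Eh(S_t)$. If $m(t)\ge\rho+3\varepsilon$, Chebyshev's inequality gives $\mathbb P(h(S_t)<\rho+2\varepsilon)\le\varepsilon/2$. Since $f\le2$, it follows that
$$
m(t)\ge\mathbb Ef(S_t)-4\varepsilon\ge\rho+4\varepsilon .
$$
So the continuous function $m$ starts at 1 and never equals $\rho+3\varepsilon$. Hence $h(B)=m(1)>\rho+3\varepsilon$. This forces $V=f(B)\le1+3\varepsilon$, a contradiction. ∎

**The policy.** For $s=c,c/2,\dots$, proceed as follows.

1. Estimate all sets with accuracy $\varepsilon s/2$ and risk $2^{-d}/(16\log T)$.
2. Choose a $\lambda$-diffuse instance $h$ within $\varepsilon s/2$ of all these estimates, with $u=\max h\ge s$. If there is none, go to the next scale.
3. Estimate again each set with $h\ge(\rho+2\varepsilon)u$, with accuracy $\varepsilon u$ and risk $1/(16T^2)$. If all the new estimates are within $2\varepsilon u$ of $h$, commit to a maximizer of $h$.

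**Its regret.** As in Section 5.3, inaccurate estimates in Step 3 contribute at most $v$. When those estimates are accurate, Lemma 4 shows that commitment costs nothing.

If Step 1 is accurate and $h$ exists, then $|f-h|\le\varepsilon u$ everywhere. Every set played in Step 3 then has value at least $(\rho+\varepsilon)u\ge\rho v$, and an accurate Step 3 commits. If Step 1 is accurate and $s\le v$, then $h$ exists, because $f$ itself is a candidate. Each scale $s\le v$ is thus followed by another with conditional probability at most $1/8$. With $\pi_s$ as in Section 5.3, the sum $\sum_s\pi_s(1+s^{-2})$ is bounded independently of $T$.

At scale $s$, Step 1 costs $O((1+s^{-2})\log\log T)$. It is inaccurate with probability at most $1/(16\log T)$, and in that case Step 3 costs $O((1+s^{-2})\log T)$. Summing over the scales gives $\mathbb E[R_T^+(\rho)]=O(\log\log T)$. ∎
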